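# When Is the Ambiguity Set of Robust Bayesian Recourse Safe? A Sharp, Dimension-Free Threshold in Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian recourse hedges over a Wasserstein-Gaussian mixture ball centered at a smoothed sample. In high dimension, this ball misses the population distribution unless its radius is comparable to the diameter $D$ of the data. We ask whether it still contains a distribution that is *riskier* than the population. We prove that $n$ samples, smoothed at bandwidth $\sigma$ and translated by the error of their mean, dominate the population in convex order with high probability once $\sigma\ge(1+o(1))D/\sqrt{2\log n}$. The result holds for every bounded distribution in every dimension, and the constant is sharp. Above this threshold, the ball bounds the expectations of all convex losses if and only if its radius is at least the error of the sample mean, which is $O(D/\sqrt n)$. We then determine the radii at which the robust recourse objective bounds its population counterpart at every point. The critical radius is of order $1/\log n$. We find its exact constant in fixed dimension, and show that twice this constant suffices in all dimensions.

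## 1 Introduction

A rejected loan applicant who receives a recourse may spend months carrying it out. The recommendation, however, is often computed from a few hundred queries to a black-box model, and a second batch of queries could tell a different story. Before a robust method can protect the applicant against a change of model, it should protect against the randomness of its own sample.

Nguyen et al. (2022) proposed the robust Bayesian recourse. Their method places a Gaussian at each sampled point and lets an adversary perturb its mean and covariance. It then minimizes the worst-case ratio of the two class likelihoods. They showed how to compute this objective, and treated the bandwidth and the ambiguity radii as tuning parameters. Dey and Mehrotra (2026) developed duality and algorithms for a type-2 ambiguity set of the same kind. We study what the set of Nguyen et al. guarantees about the distribution that generated the sample.

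The classical guarantee requires the ambiguity set to contain that distribution. For Wasserstein balls in dimension $p$, this takes a radius of order $n^{-1/p}$ (Mohajerin Esfahani and Kuhn, 2018). Radii of order $n^{-1/2}$ are known for linear predictors (Shafieezadeh-Abadeh et al., 2019; Wu et al., 2022) and for loss families of controlled complexity (Gao, 2023; Azizian et al., 2023). Le and Malick (2024) gave exact bounds for general families with a finite entropy integral, and noted that it is unclear whether dimension-free guarantees exist for nonparametric families. Gaussian smoothing also restores the rate $n^{-1/2}$ for several distances (Goldfeld et al., 2020). Such bounds leave an additive error that scales with the loss, so they do not order the two distributions.

We replace containment by dominance in convex order. The closest result is the sub-Gaussian comparison theorem of van Handel (2025); see also Song and Talagrand (2026). It implies that a distribution of diameter $D$ is dominated by a single Gaussian whose bandwidth is a constant multiple of $D$. We show that placing the Gaussians at sample points allows the bandwidth to vanish, and we find the exact speed. To our knowledge, this gives the first guarantee for all convex losses at once in which neither the radius nor the sample size depends on the dimension.

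**Contributions.**

- In Section 2, we call an ambiguity set *safe* if its worst case bounds the population expectation of every convex loss. We show that containment needs a radius of order $D$ in high dimension, as does safety of an unsmoothed Wasserstein ball.
- In Section 3, we prove that the sample and the population dominate each other after smoothing and recentering. The required sample size is $e^{D^2/2\sigma^2}$, up to a factor polynomial in $D/\sigma$. This identifies the smallest safe radius exactly.
- In Section 4, we apply the dominance to the recourse objective and obtain its critical radius.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $G$ for a standard Gaussian vector in $\mathbb R^p$, $\Gamma$ for its law, and $\xi$ for a standard Gaussian scalar with density $\phi$. For a function $f$, we set $f_t(x)=\mathbb Ef(x+tG)$. For a measure $\nu$, we write $\nu f=\int f\,d\nu$ and $\nu^\sigma=\nu*\mathcal N(0,\sigma^2I)$, and $\nu+v$ is the translate of $\nu$ by $v$. The relation $\pi\le_{\rm cx}\nu$ means that $\pi f\le\nu f$ for all convex $f:\mathbb R^p\to\mathbb R$.

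## 2 Safe Wasserstein-Gaussian Mixture Ambiguity Sets

Let $P$ be a distribution on $\mathbb R^p$ with mean $m$ and support of diameter at most $D$. Let $\hat x_1,\dots,\hat x_n$ be independent samples from $P$, with empirical distribution $\hat P$ and mean $\hat m$.

The set $\mathbb B_\varepsilon(\hat P^\sigma)$ of Nguyen et al. (2022) is defined by a type-$\infty$ Wasserstein ball on the space of means and covariances. By the proof of their Lemma 5.3, it consists of the averages $n^{-1}\sum_iQ_i$ in which $Q_i$ is a mixture of Gaussians $\mathcal N(\mu,\Sigma)$ satisfying

$$
\Sigma\succeq\sigma^2I,\qquad \|\mu-\hat x_i\|^2+\|\Sigma^{1/2}-\sigma I\|^2\le\varepsilon^2. \tag{1}
$$

In particular, $\|\mu-\hat x_i\|\le\varepsilon$ and $\Sigma\preceq(\sigma+\varepsilon)^2I$.

**Definition 2.1 (Safe ambiguity set).** A set $\mathbb B$ of distributions is *safe* for $P$ if $Pf\le\sup_{Q\in\mathbb B}Qf$ for every convex $f:\mathbb R^p\to\mathbb R$.

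The loss $f$ may depend on the sample, and it obeys no growth or smoothness condition. Since $P\le_{\rm cx}P^\sigma$, any set containing $P^\sigma$ is safe. The next result shows that smoothing does not make containment easier.

**Proposition 2.2 (Containment).** We have $P^\sigma\in\mathbb B_\varepsilon(\hat P^\sigma)$ if and only if $W_\infty(P,\hat P)\le\varepsilon$, where $W_\infty$ is the Euclidean type-$\infty$ Wasserstein distance. If $P$ is uniform on a ball of radius $r$, this requires $\varepsilon\ge rn^{-1/p}$.

**Remark 2.3 (Unsmoothed balls).** Let $P$ be uniform on $2n$ orthogonal vectors of length $D/\sqrt2$, and let $f$ be the distance to the span of the sample. Then $f$ is convex and 1-Lipschitz, $\hat Pf=0$, and $Pf\ge D/\sqrt8$. An ordinary Wasserstein ball around $\hat P$, of any order, is therefore unsafe at every radius below $D/\sqrt8$.

## 3 Convex-Order Dominance

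### 3.1 The Critical Bandwidth and the Exact Radius

Distributions that are comparable in convex order have the same mean, so a translation by $m-\hat m$ is unavoidable. Our main result asserts that no other correction is needed.

**Theorem 3.1 (Mutual dominance).** There is a universal constant $C$ with the following property. Let $\rho=D/\sigma$ and $\beta\in(0,1)$, and suppose that

$$
n\ge C(1+\rho)^8e^{\rho^2/2}\log(2/\beta). \tag{2}
$$

Then, with probability at least $1-\beta$,

$$
P\le_{\rm cx}\hat P^\sigma+(m-\hat m)\qquad\text{and}\qquad \hat P\le_{\rm cx}P^\sigma+(\hat m-m). \tag{3}
$$

For $n$ above a universal constant, condition (2) holds with $\beta=1/n$ and

$$
\sigma=\frac{D}{\sqrt{2\log n-12\log\log n}}. \tag{4}
$$

By the theorem of Strassen (1965), the first relation in (3) means that there is a martingale coupling from the population to its recentered kernel density estimate.

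The next theorem shows that only the polynomial factor in (2) can be improved. It also shows that the threshold persists when the bandwidth and the radius are counted together.

**Theorem 3.2 (Sharpness).** In every dimension, each assertion below holds for some distribution $P$ on two points at distance $D$.

1. If $\rho\ge4$ and $n\le\frac18\rho\,e^{\rho^2/2}\log(1/\beta)$, the first relation in (3) fails with probability at least $\beta$.
2. If $\sigma+\varepsilon\le D/(2+\sqrt{2\log n})$, then $\mathbb B_\varepsilon(\hat P^\sigma)$ is unsafe with probability at least $1/2$.

Above the threshold, we can identify the safe radii exactly.

**Corollary 3.3 (Exact radius).** On the event (3), the set $\mathbb B_\varepsilon(\hat P^\sigma)$ is safe if and only if $\varepsilon\ge\|m-\hat m\|$. For such $\varepsilon$, every convex $\Lambda$-Lipschitz function $f$ satisfies

$$
Pf\le\sup_{Q\in\mathbb B_\varepsilon(\hat P^\sigma)}Qf\le P^{\sqrt2(\sigma+\varepsilon)}f+2\Lambda\varepsilon. \tag{5}
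$$

Under (2), the radius $\varepsilon=D\sqrt{2\log(2/\beta)/n}$ is safe with probability at least $1-2\beta$.

Thus the least value of $\sigma+\varepsilon$ that is safe with high probability for every $P$ is $(1+o(1))D/\sqrt{2\log n}$, uniformly in $p$.

The price of safety in (5) is a smoothing bias, with no term for the complexity of a loss family. If $f$ depends on $k$ directions, possibly chosen from the data, this bias is at most $\Lambda\sqrt{2k}(\sigma+\varepsilon)$. The bound remains valid for losses that curve in many directions, but it can then be conservative.

**Remark 3.4 (Distribution shifts).** Fix a future distribution $P'$ of diameter at most $D$ with $W_\infty(P,P')\le\tau$. Couple each $\hat x_i$ with a draw from $P'$ within distance $\tau$. By (1), the ball of radius $\varepsilon$ around this unobserved sample lies inside $\mathbb B_{\varepsilon+\tau}(\hat P^\sigma)$. Adding $\tau$ to the last radius in Corollary 3.3 therefore gives safety for $P'$ with the same probability.

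### 3.2 Sketch of Proofs

Convex functions are too numerous for a covering argument, as Remark 2.3 illustrates. We instead write the sampling error as the integral of the Hessian of the loss against a random matrix field that does not depend on the loss. Extra Gaussian noise raises the expected loss by an integral of the Laplacian. For a convex function, the Laplacian bounds the norm of the Hessian, so it remains to compare the two weights point by point.

Take $m=0$ and unit noise. The density of $\mathcal N(x,I)$ relative to $\Gamma$ is

$$
\lambda_x(y)=\exp\big(\langle x,y\rangle-\|x\|^2/2\big).
$$

Second moments of such ratios are the usual tool in soft covering (Han and Verdú, 1993) and in the work of Goldfeld et al. (2020). However, $\mathbb E\lambda_x(G)^2=e^{\|x\|^2}$ has twice the exponent we need. We avoid this loss by adding noise to $x$ only in the directions orthogonal to $x$.

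Write $x=\alpha u$ with $\alpha=\|x\|$ and $\|u\|=1$, using a fixed $u$ when $x=0$. Let $k_x$ be the law of $x+(I-uu^\top)G$. Jensen's inequality gives

$$
g(x)\le k_xg\le g_1(x)\qquad\text{for all convex }g. \tag{6}
$$

The classical hinge expansion of a univariate function then yields the following identity.

**Lemma 3.5 (Hessian representation).** There is a matrix field $W_x(y)$ such that every $C^2$ function $g$ with bounded gradient and Hessian satisfies

$$
k_xg=g_1(0)+\langle\nabla g_1(0),x\rangle+\mathbb E\langle\nabla^2g(G),W_x(G)\rangle .
$$

Moreover, with $z=\langle u,y\rangle$,

$$
\|W_x(y)\|\le1+2\alpha+3\alpha\,e^{z^2/2}\,\mathbf 1\{0\le z\le\alpha\}.
$$

Unlike $\lambda_x$, the field $W_x$ is bounded. Its range and variance, measured relative to the density $\int\lambda_x(y)P(dx)$, are at most $e^{(R^2+V)/2}$ up to polynomial factors. Here $R$ is the largest norm in the support and $V$ is the second moment of $P$. The inequality $R^2+V\le D^2$ produces the sharp exponent.

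Bernstein's inequality now gives the pointwise comparison outside a set of very small Gaussian measure. To absorb that set, we replace the loss by a maximum of its tangent planes over the convex hull of the support. The slope of such a function is controlled by its own gain under smoothing. Appendix A contains the full argument.

## 4 Radii for the Robust Bayesian Recourse

We return to the recourse problem. The queries are drawn from a ball of radius $r$ around a boundary point, which we take as the origin. We condition on the predicted labels. Class $y\in\{0,1\}$ then supplies $N_y$ independent samples from a distribution $P_y$ on this ball, and class 0 is the unfavorable one. Put $N=\min\{N_0,N_1\}$.

Let $L(x,Q)$ be the density of $Q$ at $x$, and define the population and worst-case ratios

$$
\mathcal R(x)=\frac{L(x,P_0^\sigma)}{L(x,P_1^\sigma)},\qquad
\overline{\mathcal R}(x)=\frac{\sup\{L(x,Q):Q\in\mathbb B_{\varepsilon_0}(\hat P_0^\sigma)\}}{\inf\{L(x,Q):Q\in\mathbb B_{\varepsilon_1}(\hat P_1^\sigma)\}} .
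$$

The robust Bayesian recourse minimizes $(N_0/N_1)\overline{\mathcal R}$ over a feasible set. If $\mathcal R\le\overline{\mathcal R}$ on all of $\mathbb R^p$, the reported ratio is an upper bound for every budget and every actionability constraint.

A Gaussian density is not a convex function of its center. It becomes one after the data are lifted to a paraboloid, and the lift can be chosen without increasing the diameter of the ball. Theorem 3.1 therefore applies, with one relation in (3) for each class.

**Theorem 4.1 (Critical radius).** Fix $r,\sigma>0$ and $\eta\in(0,1)$, let $p\ge2$, and set

$$
\varepsilon^\star_N=\frac{r^2}{\sigma\log N}.
$$

There is a constant $A=A(r,\sigma,\eta)$ such that the following hold as $N\to\infty$.

1. If $\varepsilon_0\ge(2+\eta)\varepsilon_N^\star$ and $\varepsilon_1\ge A/\log N$, then $\mathcal R\le\overline{\mathcal R}$ on $\mathbb R^p$ with probability tending to one, uniformly in $p$, $P_0$ and $P_1$.
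2. For fixed $p$, the factor $2+\eta$ can be replaced by $1+\eta$.
3. Fix $p$, and suppose that $N_0=N_1$, $\varepsilon_0\le(1-\eta)\varepsilon^\star_N$ and $\varepsilon_1\to0$. Under uniform sampling of the ball, there are classifiers depending on $N$ and points $x_N$ of norm $(\sigma^2/r)\log N$ such that, with probability tending to one,
$$
\overline{\mathcal R}(x_N)<\inf_{x\in\mathbb R^p}\mathcal R(x).
$$

In the third case, the bound fails at the recourse itself whenever $x_N$ is feasible. The counterexample uses a budget that grows logarithmically; on a fixed bounded feasible set, smaller radii can suffice.

**Remark 4.2 (Role of the covariance).** If the adversary could move only the means, the proof of the third assertion would apply to all vanishing radii. The covariance perturbations in (1) are thus what makes a uniform bound possible as the radii shrink.

**Conclusions.** The Wasserstein-Gaussian mixture ball can be safe long before it contains the smoothed population. Once the bandwidth exceeds $(1+o(1))D/\sqrt{2\log n}$, the radius only has to pay for the error of the sample mean, in any dimension and for all convex losses. The same dominance calibrates the robust Bayesian recourse. That guarantee concerns the smoothed likelihood ratio which the method optimizes, and does not by itself certify the label of the black-box classifier. The exact polynomial factor in (2) and the best dimension-free constant in Theorem 4.1, which lies between 1 and 2, remain open.

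## A Proofs of Sections 2 and 3

**Proof of Proposition 2.2.** If $W_\infty(P,\hat P)\le\varepsilon$, move the means along an optimal coupling and keep the covariances fixed.

Conversely, suppose that $P^\sigma$ has a mixing law $\nu$ allowed by (1). Comparing moment generating functions gives

$$
\int e^{\langle t,x\rangle}P(dx)=\int e^{\langle t,\mu\rangle+t^\top(\Sigma-\sigma^2I)t/2}\,\nu(d\mu,d\Sigma).
$$

The left side is $e^{O(\|t\|)}$, and $\mu$ is bounded. Sending $t$ to infinity along each axis shows that the positive semidefinite matrix $\Sigma-\sigma^2I$ has zero diagonal almost surely. Hence $\Sigma=\sigma^2I$ and $\mu$ has law $P$, so (1) gives $W_\infty(P,\hat P)\le\varepsilon$.

In that case, $n$ balls of radius $\varepsilon$ cover the support of $P$. Comparing volumes proves the last assertion. ∎

**Proof of Lemma 3.5.** Consider the functional $\psi\mapsto\psi(\alpha)-\mathbb E\psi(\xi)-\alpha\,\mathbb E\psi'(\xi)$, which vanishes on affine functions. If $\psi''$ is bounded and continuous, then $\psi(t)$ is an affine function plus

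$$
\int_0^\infty(t-z)_+\psi''(z)\,dz+\int_{-\infty}^0(z-t)_+\psi''(z)\,dz .
$$

By Fubini's theorem, the functional equals $\int\psi''(z)h_\alpha(z)\,dz$, where

$$
h_\alpha(z)=\begin{cases}(\alpha-z)_+-\mathbb E(\xi-z)_+-\alpha\Pr(\xi>z),&z\ge0,\\[2pt]-\mathbb E(z-\xi)_++\alpha\Pr(\xi<z),&z<0.\end{cases}
$$

Decompose $G=\xi u+G^\perp$, apply this identity to $\psi(t)=g(tu+G^\perp)$, and average over $G^\perp$. We obtain the representation with

$$
W_x(y)=\frac{h_\alpha(z)}{\phi(z)}\,uu^\top,\qquad z=\langle u,y\rangle .
$$

For $z\ge0$, we have $\mathbb E(\xi-z)_+\le\phi(z)$ and $\Pr(\xi>z)\le\sqrt{\pi/2}\,\phi(z)$. These inequalities, their reflections and $\sqrt{2\pi}<3$ give the norm bound. ∎

**Proof of Theorem 3.1.** Throughout, an expression such as $\nu W(y)$ means $\int W_x(y)\,\nu(dx)$.

*Step 1: Normalization.* Put

$$
d=\sqrt{\rho^2+4}\ge2,\qquad H=e^{d^2/2},\qquad\delta=d^{-2},\qquad s=d^{-1},\qquad\kappa=\delta/24 .
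$$

Translate and rescale so that $m=0$ and $\sigma^2=1+4\delta$. Then $D^2=(d^2-4)(1+4\delta)\le d^2$ and $s^2+(1+\delta)^2\le\sigma^2$. Condition (2) gives

$$
n\ge C_1d^8H\log(2/\beta), \tag{7}
$$

where $C_1=C/(2^8e^2)$ can be taken as large as we wish.

Let $K$ be the convex hull of the support of $P$. It is compact, contains $0$, and has diameter at most $d$. Define

$$
R=\max_{x\in K}\|x\|,\qquad V=\int\|x\|^2P(dx),\qquad M=e^{R^2/2},\qquad b=e^{-V/2}.
$$

Every $x\in K$ satisfies $\|x\|^2+V=\int\|x-x'\|^2P(dx')\le d^2$. Maximizing over $x$ gives $R^2+V\le d^2$, and averaging over $x$ gives $2V\le d^2$. Equivalently,

$$
M\le Hb,\qquad 1\le Hb^2. \tag{8}
$$

*Step 2: Moment bounds.* Let $a_x(y)=\min\{\lambda_x(y),M\}$ and $S(y)=b+Pa(y)$. Fix $x\in K$, and use the notation of Lemma 3.5. If $0\le z\le\alpha$, then $\lambda_x(y)=e^{\alpha z-\alpha^2/2}\le M$, and so $e^{z^2}\le e^{\alpha z}\le Ma_x(y)$. The lemma therefore gives, for all $y$,

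$$
\|W_x(y)\|\le3d\big(1+\sqrt{Ma_x(y)}\big)\le6dM. \tag{9}
$$

Combining this with (8), we obtain at every $y$

$$
\|W_x\|\le6dHS,\qquad P\|W\|^2\le18d^2(1+M\,Pa)\le18d^2HS^2 .
$$

Similarly, $a_x\le HS$ and $P(a^2)\le M\,Pa\le HS^2$.

*Step 3: The good event.* Let $\mathcal E_1$ be the random set of points $y$ at which

$$
\|(\hat P-P)W(y)\|>\kappa S(y)\qquad\text{or}\qquad|(\hat P-P)a(y)|>\kappa S(y).
$$

By Step 2 and Lemma C.1, a fixed $y$ belongs to $\mathcal E_1$ with probability at most $4\exp(-n\kappa^2/(40d^2H))$. Fubini's theorem and Markov's inequality yield

$$
\Pr\Big(\Gamma(\mathcal E_1)>\tfrac12e^{-16d^2}\Big)\le8\exp\Big(16d^2-\frac{n\kappa^2}{40d^2H}\Big).
$$

Lemma C.1 and Hoeffding's inequality also give

$$
\Pr\Big(\|\hat m\|>\frac{\kappa}{d\sqrt H}\Big)\le2e^{-n\kappa^2/(2d^4H)},\qquad
\Pr\Big(\int\|x\|^2\hat P(dx)>V+\tfrac12\Big)\le e^{-n/(2d^4)}.
$$

By (7), each of these three probabilities is at most $\beta/3$ when $C_1$ is large. From now on, fix a sample for which none of the three events occurs.

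Set $\mathcal E=\mathcal E_1\cup\{y:|\langle\hat m,y\rangle|>1/4\}$. The second set has Gaussian measure at most $2\exp(-d^2H/(32\kappa^2))=2e^{-18d^6H}$. Hence

$$
\Gamma(\mathcal E)\le e^{-16d^2}. \tag{10}
$$

*Step 4: The error field.* Let $(\pi,\nu)$ be either $(P,\hat P)$ or $(\hat P,P)$. Let $v$ be the mean of $\pi$ minus the mean of $\nu$, so that $v=\pm\hat m$. Our goal is $\pi\le_{\rm cx}\nu^\sigma+v$. Define

$$
Z(y)=\nu\lambda(y),\qquad Z_v(y)=\int\lambda_{x+v}(y)\,\nu(dx),
$$

$$
U(y)=\int_0^1\!\!\int\lambda_{\theta x}(y)\,xv^\top\,\nu(dx)\,d\theta,\qquad T(y)=(\pi-\nu)W(y)-U(y).
$$

We claim that

$$
\|T(y)\|\le\frac\delta2Z_v(y)\quad\text{for }y\notin\mathcal E,\qquad\big(\mathbb E\|T(G)\|^2\big)^{1/2}\le13dH. \tag{11}
$$

Fix $y\notin\mathcal E$. For either choice of $\nu$, Jensen's inequality gives $Z\ge be^{-1/2}\ge b/2$. We also have $Z\ge\nu a\ge Pa-\kappa S$. Thus $S\le3Z+\kappa S$, which implies $S\le4Z$ and

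$$
\|(\pi-\nu)W\|\le4\kappa Z .
$$

Next, $\lambda_{\theta x}=\lambda_x^\theta\,e^{\theta(1-\theta)\|x\|^2/2}$, and (8) gives $M^\theta/b=(M/b)^\theta b^{-(1-\theta)}\le H^{(1+\theta)/2}$. By concavity of the power $\theta$,

$$
\int\lambda_{\theta x}\,\nu(dx)\le Z^\theta M^{\theta(1-\theta)}\le Z\Big(\frac{2M^\theta}{b}\Big)^{1-\theta}\le2H^{(1-\theta^2)/2}Z\le2\sqrt H\,Z .
$$

Hence $\|U\|\le2d\|v\|\sqrt H\,Z\le2\kappa Z$. Finally, for $x\in K$,

$$
\lambda_{x+v}=\lambda_x\,e^{\langle v,y\rangle-\langle x,v\rangle-\|v\|^2/2}\ge\lambda_x\,e^{-1/4-2\kappa}\ge\lambda_x/2 .
$$

So $Z\le2Z_v$ and $\|T\|\le12\kappa Z_v$, which is the first part of (11).

For the second part, (9) gives $\|(\pi-\nu)W\|\le12dH$ everywhere. Since $\mathbb E\lambda_{\theta x}(G)^2\le H^2$, Minkowski's inequality bounds the $L^2(\Gamma)$ norm of $U$ by $d\|v\|H\le H$. This proves the claim.

*Step 5: Reduction of the test functions.* Let $f$ be convex. Choose a dense sequence $x_0=0,x_1,\dots$ in $K$, and let $\ell_j$ be a supporting affine function of $f$ at $x_j$. The measures $\pi$ and $\nu^\sigma+v$ have the same mean, so we may subtract $\ell_0$ and assume that $\ell_0=0$.

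The functions $\max_{j\le k}\ell_j$ lie below $f$ everywhere. They increase to $f$ on $K$, because the subgradients of $f$ are bounded there. As $\pi$ is supported in $K$, monotone convergence reduces the problem to

$$
f=\max\{0,\ell_1,\dots,\ell_k\},
$$

where each piece, including $0$, attains the maximum at some point of $K$. Put $\Lambda=\max_j\|\nabla\ell_j\|$, $g=f_s$ and $F=g_1=f_{\sqrt{1+s^2}}$.

*Step 6: Comparison.* By (6) and Lemma 3.5,

$$
\pi f\le\pi g\le\int k_xg\,\pi(dx)=\int k_xg\,\nu(dx)+\langle\nabla F(0),v\rangle+\mathbb E\langle\nabla^2g(G),(\pi-\nu)W(G)\rangle .
$$

By (6) and convexity of $F$, we have $k_xg\le F(x)\le F(x+v)-\langle\nabla F(x),v\rangle$. Moreover, $\nabla^2F(x)=\mathbb E[\nabla^2g(G)\lambda_x(G)]$. Integrating this Hessian along the segment from $0$ to $x$ gives

$$
\int\langle\nabla F(x)-\nabla F(0),v\rangle\,\nu(dx)=\mathbb E\langle\nabla^2g(G),U(G)\rangle .
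$$

Together, these relations imply

$$
\pi f\le(\nu+v)F+\mathbb E\langle\nabla^2g(G),T(G)\rangle. \tag{12}
$$

Define $J=(\nu+v)\Delta F=\mathbb E[\Delta g(G)Z_v(G)]$. By Lemma C.2(b) and (11), the event $\{G\notin\mathcal E\}$ contributes at most $\delta J/2$ to the expectation in (12).

Every point of $K+v$ lies within distance $2d$ of every point of $K$. Lemma C.2(a) with $t^2=1+s^2\le2$, followed by Lemma C.2(c), therefore gives $J\ge\Lambda e^{-5d^2}/4$. By Lemma C.2(b), the Cauchy–Schwarz inequality, (10) and (11), the event $\{G\in\mathcal E\}$ contributes at most

$$
\Lambda d\cdot13dH\cdot e^{-8d^2}=13d^2\Lambda e^{-15d^2/2}\le\frac\delta8\Lambda e^{-5d^2}\le\frac\delta2J .
$$

Here we used $104d^4\le e^{5d^2/2}$ for $d\ge2$. Applying Lemma C.2(a) to $g$, and recalling that $s^2+(1+\delta)^2\le\sigma^2$, we conclude that

$$
\pi f\le(\nu+v)(F+\delta\,\Delta F)\le(\nu+v)g_{1+\delta}\le(\nu+v)f_\sigma .
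$$

The event fixed in Step 3 depends neither on $f$ nor on the choice of $(\pi,\nu)$. Both relations in (3) follow. ∎

**Proof of Theorem 3.2.** We use a rare atom, as suggested by the sub-Gaussian constant of a biased coin (Kearns and Saul, 1998). Let $P=(1-w)\delta_0+w\delta_{De_1}$. With probability $(1-w)^n$, all samples equal $0$. We work on this event and use the bound $\mathbb E(\xi-a)_+\le\phi(a)/(1+a^2)$ for $a\ge0$.

For the first assertion, rescale so that $\sigma=1$, and take $w=4e^{-\rho^2/2}/\rho\le\rho^{-2}$. Then $(1-w)^n\ge e^{-2wn}\ge\beta$. The function $f(x)=(x_1-\rho+1/\rho)_+$ has $Pf=w/\rho$. Put $a=\rho-2/\rho\ge7\rho/8$. Since $w\rho\le1/\rho$, the expectation of $f$ under $\mathcal N(w\rho e_1,I)$ is at most

$$
\frac{\phi(a)}{a^2}\le\frac{64e^2}{49\sqrt{2\pi}}\cdot\frac{e^{-\rho^2/2}}{\rho^2}<\frac{4e^{-\rho^2/2}}{\rho^2}=Pf .
$$

For the second assertion, take $w=1/(2n)$, so that $(1-w)^n\ge1/2$. Put $t=\sigma+\varepsilon$, $a=D/t-2\ge\sqrt{2\log n}$ and $f(x)=(x_1-D+t)_+$. By (1), every $Q$ in the ball satisfies

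$$
Qf\le t\,\mathbb E(\xi-a)_+\le\frac{t}{n\sqrt{2\pi}}<\frac t{2n}=Pf .\qquad∎
$$

**Proof of Corollary 3.3.** If $\varepsilon\ge\|m-\hat m\|$, the dominating distribution in (3) belongs to the ball. Conversely, for a unit vector $u$, the worst-case expectation of $\langle u,\cdot\rangle$ is $\langle u,\hat m\rangle+\varepsilon$. Safety thus forces $\varepsilon\ge\|m-\hat m\|$.

For the upper bound in (5), apply (1), and then apply the second relation in (3) to the convex function $f_{\sigma+\varepsilon}$:

$$
Qf\le\hat Pf_{\sigma+\varepsilon}+\Lambda\varepsilon\le P^\sigma f_{\sigma+\varepsilon}+2\Lambda\varepsilon\le P^{\sqrt2(\sigma+\varepsilon)}f+2\Lambda\varepsilon .
$$

The last assertion follows from Lemma C.1 applied to $\hat x_i-m$. ∎

## B Proofs of Section 4

**Proof of Theorem 4.1.** Define the lift $\Phi(z)=(z,\|z\|^2/r)\in\mathbb R^{p+1}$, and put $t(x)=(x,-r/2)/\sigma^2$. If $\phi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$, then

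$$
L(x,\nu^\sigma)=\phi_\sigma(x)\int e^{\langle t(x),\Phi(z)\rangle}\nu(dz). \tag{13}
$$

Let $\Psi_y$ and $\hat\Psi_y$ be the moment generating functions of $\Phi$ under $P_y$ and $\hat P_y$, and set $E_y=\log\hat\Psi_y-\log\Psi_y$. The nominal ratio $\hat{\mathcal R}(x)=L(x,\hat P_0^\sigma)/L(x,\hat P_1^\sigma)$ satisfies

$$
\log\mathcal R(x)-\log\hat{\mathcal R}(x)=E_1(t(x))-E_0(t(x)). \tag{14}
$$

*Assertion 1.* By Lemma C.3, the lifted distributions have diameter at most $2r$. Apply Theorem 3.1 to each of them, with $\beta=1/N$ and with the bandwidth (4) for $D=2r$ and $n=N$. Call this bandwidth $s_N$, so that $s_N^2/2=(1+o(1))r^2/\log N$.

Test both relations in (3) on $e^{\langle t,\cdot\rangle}$, and bound the errors of the means by Lemma C.1. With probability at least $1-4/N$, we get

$$
|E_y(t)|\le2r\sqrt{\frac{2\log(2N)}{N}}\,\|t\|+\frac{s_N^2}2\|t\|^2\qquad\text{for all }t\text{ and }y .
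$$

Since $\|t(x)\|\ge r/(2\sigma^2)$, the linear term is negligible. With $c_0=2$, identity (14) gives, uniformly in $x$ and $p$,

$$
\log\frac{\mathcal R(x)}{\hat{\mathcal R}(x)}\le(c_0+o(1))\,\frac{r^2(\|x\|^2+r^2/4)}{\sigma^4\log N}. \tag{15}
$$

We next exhibit perturbations allowed by (1). For each unfavorable sample, raise the standard deviation to $\sigma+\varepsilon_0$ in the direction of $x-\hat x_i$. For each favorable sample, raise it to $\sigma+\varepsilon_1$ in a direction orthogonal to $x-\hat x_i$, which exists because $p\ge2$. Since $\|x-\hat x_i\|\ge(\|x\|-r)_+$,

$$
\log\frac{\overline{\mathcal R}(x)}{\hat{\mathcal R}(x)}\ge\frac12\Big(\frac1{\sigma^2}-\frac1{(\sigma+\varepsilon_0)^2}\Big)(\|x\|-r)_+^2+\log\frac{\sigma+\varepsilon_1}{\sigma+\varepsilon_0}.
$$

As $\overline{\mathcal R}$ increases with the radii, we may take $\varepsilon_0=(c_0+\eta)\varepsilon_N^\star$ and $\varepsilon_1=A/\log N$. For large $N$, the quantity $\log N\cdot\log(\overline{\mathcal R}(x)/\mathcal R(x))$ is then at least

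$$
\frac{r^2}{\sigma^4}\Big[\big(c_0+\tfrac{2\eta}3\big)(\|x\|-r)_+^2-\big(c_0+\tfrac\eta3\big)\big(\|x\|^2+\tfrac{r^2}4\big)\Big]-\frac{3r^2}{\sigma^2}+\frac A{2\sigma}.
$$

The bracket is bounded below by a constant depending only on $r$ and $\eta$. A sufficiently large $A$ makes the whole expression nonnegative for every $x$.

*Assertion 2.* We show that $E_1(t)\le o(1)\|t\|^2/\log N$ uniformly over $\|t\|\ge r/(2\sigma^2)$, with probability tending to one. Then (15) holds with $c_0=1$, and the preceding argument applies.

Let $Y=\Phi-P_1\Phi$, so that $\|Y\|\le2r$ and $P_1e^{\langle t,Y\rangle}\ge1$. Centering does not change $E_1$. Put $t_0=(\log N)/(8r)$. Expanding the exponential gives

$$
\mathbb E\sup_{\|t\|\le t_0}\big|(\hat P_1-P_1)e^{\langle t,Y\rangle}\big|\le\sum_{k\ge1}\frac{t_0^k}{k!}\,\mathbb E\big\|(\hat P_1-P_1)Y^{\otimes k}\big\|\le\frac{e^{2rt_0}}{\sqrt N}=N^{-1/4}.
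$$

Thus $E_1\le N^{-1/8}$ on $\{\|t\|\le t_0\}$ with probability at least $1-N^{-1/8}$.

For larger $t$, use Markov's inequality and a union bound over the lattice. With probability $1-O_p(1/\log N)$, where the constant depends only on $p$,

$$
\hat\Psi_1(t)\le(\log N)(1+\|t\|)^{p+2}\,\Psi_1(t)\qquad\text{for all }t\in\mathbb Z^{p+1}.
$$

The gradient of $E_1$ is a difference of two points in the convex hull of the lifted ball, so $E_1$ is $2r$-Lipschitz. Consequently, $E_1(t)\le\log\log N+O(\log(2+\|t\|))$ for all $t$. This is $o(\|t\|^2/\log N)$ uniformly over $\|t\|\ge t_0$.

*Assertion 3.* Put $\zeta=\eta r/12$ and $w=1/(N\log N)$. Let the unfavorable region be the union of two sets: the ball of radius $\zeta$ centered at $-(r-2\zeta)e_1$, and a shell $\{r_N\le\|z\|\le r\}$. Choose $r_N$ so that the shell has $P_0$-mass $w$; then $r_N\to r$. The rest of the sampling ball is favorable, and it has at least half of the volume for large $N$.

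Let $I(x)$ be the average of $e^{\langle x,z\rangle/\sigma^2}$ over the sampling ball. The average of this function over a centered sphere increases with the radius, so its average over the shell is at least $I(x)$. By (13),

$$
L(x,P_0^\sigma)\ge we^{-r^2/2\sigma^2}\phi_\sigma(x)I(x),\qquad L(x,P_1^\sigma)\le2\phi_\sigma(x)I(x).
$$

Hence $\inf_x\mathcal R(x)\ge N^{-1-o(1)}$.

With probability tending to one, no sample falls in the shell, and a fixed positive fraction of the favorable samples lies within distance $\zeta$ of $re_1$. Put $\omega=(\sigma^2/r)\log N$ and $x_N=\omega e_1$. For large $N$, both radii are at most $\zeta$. Every perturbed unfavorable mean is then at distance at least $\omega+r-4\zeta$ from $x_N$. For a fixed fraction of the favorable samples, every perturbed mean is at distance at most $\omega-r+2\zeta$. The covariance bounds following (1) give

$$
\log\overline{\mathcal R}(x_N)\le\frac{(\omega-r+2\zeta)^2}{2\sigma^2}-\frac{(\omega+r-4\zeta)^2}{2(\sigma+\varepsilon_0)^2}+O(1).
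$$

Using $(\sigma+\varepsilon_0)^{-2}\ge\sigma^{-2}-2\varepsilon_0\sigma^{-3}$, we find

$$
\log\overline{\mathcal R}(x_N)\le-\frac{(2r-6\zeta)\omega}{\sigma^2}+\frac{\varepsilon_0\omega^2}{\sigma^3}+O(1)\le-\Big(1+\frac\eta2\Big)\log N+O(1).
$$

This proves the assertion. If the covariances are held at $\sigma^2I$, the term $\varepsilon_0\omega^2/\sigma^3$ is absent and only $\varepsilon_0,\varepsilon_1\le\zeta$ is needed, which proves Remark 4.2. ∎

## C Auxiliary Results

**Lemma C.1 (Concentration in Hilbert space; Pinelis, 1994, Theorems 3.4 and 3.5).** Let $Y_1,\dots,Y_n$ be independent centered vectors in a separable Hilbert space, with $\|Y_i\|\le B$ and $\mathbb E\|Y_i\|^2\le\tau^2$. For $t>0$, their average $\bar Y$ satisfies

$$
\Pr(\|\bar Y\|\ge t)\le2\exp\Big(-\frac{nt^2}{2\tau^2+2Bt/3}\Big)\qquad\text{and}\qquad\Pr(\|\bar Y\|\ge t)\le2\exp\Big(-\frac{nt^2}{2B^2}\Big).
$$

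**Lemma C.2 (Smoothing of convex functions).** Let $f$ be convex and $\Lambda$-Lipschitz.

(a) The value $f_t(x)$ is nondecreasing in $t\ge0$. Moreover, $f_{1+\delta}\ge f_1+\delta\,\Delta f_1$ for $\delta\ge0$, and $t^2\Delta f_t\ge f_1-f$ for $t\ge1$.

(b) For $s>0$, we have $\|\nabla^2f_s\|\le\min\{\Delta f_s,\Lambda/s\}$.

(c) Suppose that $f=\max\{0,\ell_1,\dots,\ell_k\}$ with affine $\ell_j$ and $\Lambda=\max_j\|\nabla\ell_j\|$. Let $d\ge2$, and suppose that each piece, including $0$, attains the maximum at some point within distance $2d$ of $x$. Then $f_1(x)-f(x)\ge\frac\Lambda2e^{-5d^2}$.

*Proof.* (a) The map $t\mapsto\mathbb Ef(x+tG)$ is even and convex, hence nondecreasing on $[0,\infty)$. By the heat equation, its derivative at $t>0$ is $t\Delta f_t(x)$. The two inequalities follow from its tangent lines at $1$ and at $t$.

(b) The Frobenius norm of a positive semidefinite matrix is at most its trace. For the other bound, Gaussian integration by parts gives $\nabla^2f_s(x)=s^{-1}\mathbb E[\nabla f(x+sG)G^\top]$. The coordinates of $G$ are orthonormal in $L^2$. Bessel's inequality, applied to each row, gives

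$$
\|\nabla^2f_s(x)\|^2\le s^{-2}\,\mathbb E\|\nabla f(x+sG)\|^2\le\Lambda^2/s^2 .
$$

(c) Let $\ell$ be a piece that attains the maximum at $x$. One piece has gradient $0$ and another has gradient of norm $\Lambda$. Hence some piece $\ell'$ satisfies $\|\nabla(\ell'-\ell)\|\ge\Lambda/2$. The affine function $\ell'-\ell$ is nonnegative at a point within distance $2d$ of $x$, and $f-\ell\ge(\ell'-\ell)_+$. Therefore

$$
f_1(x)-f(x)=\mathbb E(f-\ell)(x+G)\ge\frac\Lambda2\,\mathbb E(\xi-2d)_+ .
$$

For $d\ge2$, we have $\mathbb E(\xi-2d)_+\ge\Pr(\xi\ge2d+1)\ge\phi(2d+2)\ge e^{-5d^2}$. ∎

**Lemma C.3 (Lifting).** The image of the ball $\{\|z\|\le r\}$ under $\Phi(z)=(z,\|z\|^2/r)$ has diameter at most $2r$.

*Proof.* Take $z,z'$ in the ball, and put $q=\big|\|z\|-\|z'\|\big|/r\in[0,1]$. Then $\|z\|+\|z'\|\le r(2-q)$ and $1+q^2\le(1+q/2)^2$. It follows that

$$
\|\Phi(z)-\Phi(z')\|^2\le(\|z\|+\|z'\|)^2(1+q^2)\le4r^2(1-q/2)^2(1+q/2)^2\le4r^2 .\qquad∎
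$$
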